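\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RD}{\mathrm{RepDim}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mo}{\mathrm{Mem}^{\mathrm{obl}}}
\newcommand{\Ma}{\mathrm{Mem}^{\mathrm{ad}}}

\title{Online Learning with Bounded Memory: \\ A Characterization and the Price of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits an online learner must remember in order to learn a given concept class. This is well understood for unstructured experts, where resisting an adaptive adversary takes exponentially more memory than resisting an oblivious one. For general classes no characterization was known.

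We show that in the realizable setting the answer is governed by the representation dimension $d$, which is also the sample complexity of pure differentially private learning. For every class, $\Theta(d)$ bits are necessary and sufficient against oblivious adversaries. Against adaptive adversaries $O(d^2)$ bits suffice, whereas known reductions give $2^{O(d)}$. The quadratic bound is tight for large-margin linear classifiers.
\end{abstract}

\section{Introduction}

\emph{Online learning} and \emph{streaming computation} both deal with data that arrives one item at a time. The first counts mistakes and the second counts bits of memory. For mistakes there is a complete theory, based on the Littlestone dimension~\cite{Lit88}. Its learners store entire examples, however, and the Littlestone dimension gives no upper bound on the number of bits they need.

Much less is known about memory. Gonen, Lovett and Moshkovitz~\cite{GLM20} asked for a combinatorial characterization of bounded-memory learning, and studied it for examples drawn from a fixed distribution. In the online model, research has concentrated on $N$ unstructured experts~\cite{SWXZ22,PZ23,PR23,WZZ23}. There, polylogarithmic memory gives sublinear regret against an \emph{oblivious} adversary, while about $\sqrt N$ bits are necessary against an \emph{adaptive} one, who sees the learner's past choices~\cite{PR23}. This leaves open the following question:
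\begin{center}
\emph{How much memory is needed to learn a given class online, \\ and how much more if the adversary is adaptive?}
\end{center}
We answer it in the realizable setting. The relevant parameter is the \emph{representation dimension}, which Beimel, Nissim and Stemmer~\cite{BNS19} introduced to characterize learning under pure differential privacy. The worst-case price of adaptivity turns out to be exactly quadratic.

\subsection{Main results}

Let $\Mo_\epsilon(\cH)$ and $\Ma_\epsilon(\cH)$ be the least number of bits with which a learner can keep its long-run error rate on $\cH$ at most $\epsilon$, against oblivious and adaptive adversaries respectively. Classes may be partial, so that margin assumptions are covered. Formal definitions appear in Section~\ref{sec:pre}.

\begin{thm}\label{thm:main}
Let $\cH$ be a class with representation dimension $d$, and let $0<\epsilon\le 1/10$. Then
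\begin{align*}
d-1&\;\le\;\Mo_\epsilon(\cH)\;\le\;O\bigl(d\log(1/\epsilon)\bigr),\\
d-1&\;\le\;\Ma_\epsilon(\cH)\;\le\;O\bigl((d+\log(1/\epsilon))^2\bigr).
\end{align*}
Moreover, for every horizon $T$, Algorithm~\ref{alg:adaptive} uses $O((d+\log T)^2)$ bits and makes at most $(2+\frac{\ln T}{d})^{O(d)}$ mistakes in expectation against adaptive adversaries.
\end{thm}

Together with~\cite{BNS19}, this shows that a total class is online learnable with finite memory if and only if it is PAC learnable with pure differential privacy. With unrestricted memory, online learnability is equivalent to learnability with \emph{approximate} differential privacy~\cite{ABLMM22}.

The exponent $2$ cannot be improved. Let $\cW_N$ be the class of weighted majority votes with margin $1/2$ over $N$ features, which is the setting of the Winnow algorithm~\cite{Lit88}. A concept is a probability vector $w\in\mathbb{R}^N$. It gives $x\in\{\pm1\}^N$ the label $y$ if $y\langle w,x\rangle\ge 1/2$, and is undefined on $x$ if there is no such $y$.

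\begin{thm}\label{thm:lower}
The class $\cW_N$ has representation dimension $\Theta(\log N)$, and $\Ma_{1/3}(\cW_N)=\Omega(\log^2N)$. Hence, for every constant $0<\epsilon\le1/10$,
\[
\Mo_\epsilon(\cW_N)=\Theta(\log N)\qquad\text{and}\qquad\Ma_\epsilon(\cW_N)=\Theta(\log^2N).
\]
\end{thm}

\paragraph{What counts as memory.}
We count the bits that are carried from one round to the next. The learner may also read a clock and a read-only random tape, which is hidden from the adversary. These two resources can be dropped. Call a learner \emph{strict} if it has neither, and only tosses fresh coins in each round. Theorem~\ref{thm:main} holds for strict learners with $d$ replaced by the \emph{deterministic} representation dimension, and Theorem~\ref{thm:lower} holds for them as stated.

\paragraph{Proof overview.}
A class of dimension $d$ has a prior over hypotheses which, for every realizable distribution, puts mass $e^{-d}$ on hypotheses of small error. Against an oblivious adversary it is enough to try draws from this prior one at a time. Against an adaptive adversary this fails. A good hypothesis takes $e^{d}$ trials to find, and once it is in use the adversary can quickly locate its errors and repeat them.

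Our learner therefore keeps a population of hypotheses, arranged in $O(d)$ levels. A random few of them vote on the predictions. The rest stay silent, so the adversary learns nothing about them. When a level is blamed for an example, two of its members compete on that example, the winner moves up, and the level is erased. Each justified promotion brings the \emph{distribution} of the winner closer to a distribution that is accurate on every example, and this can happen only $O(d)$ times in a row.

A reliable vote needs $\Omega(d)$ voters, so a separate committee for each level would cost $d^3$ bits. To reach $d^2$, all levels share one vote among $O(d)$ hypotheses. A high level then takes part in exponentially many mistakes that lower levels cause, and it must not be exposed by them. The main ingredient is a voting rule whose output reveals nothing about the levels above the blamed one, except that they were not blamed.

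For Theorem~\ref{thm:lower}, the target is a vote over $k=\Theta(\log N)$ hidden features. A learner with few bits knows fewer than $k/4$ of them, and it needs $N^{\Omega(1)}$ rounds to discover more. In much less time the adversary can try every way of making $k/4$ of the features useless.

\subsection{Related work}

\paragraph{Learning with bounded memory.}
Trade-offs between memory and sample size were studied in~\cite{Sha14,SVW16,Raz16,GLM20}, among others. We determine the least memory with which learning is possible at all, and our learners need $e^{O(d)}/\epsilon^2$ rounds to reach error rate $\epsilon$. We do not address the fixed-distribution trade-offs of~\cite{GLM20}. The hard instance in Theorem~\ref{thm:lower} consists of $k$ copies of a variant of Shamir's hide-and-seek problem~\cite{Sha14}.

\paragraph{Private and online learning.}
Feldman and Xiao~\cite{FX15} identified the representation dimension with one-way communication complexity. Given their result, the lower bound $d-1$ is the usual observation that a memory state is a message. Gonen, Hazan and Moran~\cite{GHM19} turn a pure private learner into an online learner. We use two of their techniques: draws from a data-independent prior serve as experts, and an expert whose predictions have not been used faces an oblivious sequence. Their learner keeps $2^{O(d)}$ weights in each of $T$ copies. They do not discuss memory, but restarting their learner periodically gives $2^{O(d)}$ bits for constant $\epsilon$. This is the best bound in terms of $d$ that we can extract from earlier work for adaptive adversaries. For oblivious adversaries, running~\cite{PR23} on draws from the prior gives $\mathrm{poly}(d)$ bits. Li, Wang and Ye~\cite{LWY24} show that the same dimension characterizes pure private online learning against oblivious adversaries.

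\paragraph{Adversarially robust streaming.}
The general methods for making a streaming algorithm robust multiply its memory by the number of times its output changes~\cite{BJWY22}, or by roughly the square root of that number~\cite{HKMMS20}. Our oblivious learner may change its hypothesis exponentially many times, so these methods do not give a polynomial bound. For some streaming problems an exponential loss is unavoidable~\cite{KMNS21}. Our hierarchy of competitions resembles the tournaments of Bun, Livni and Moran~\cite{BLM20}, which store examples and serve a different purpose.

\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{Classes and the representation dimension}

Let $\cX$ be a countable domain. A \emph{hypothesis} is a function $h:\cX\to\{\pm1\}$. A \emph{class} $\cH$ is a set of concepts, which are functions from $\cX$ to $\{\pm1\}$ that may be undefined at some points~\cite{AHHM21}. The class is \emph{total} if its concepts are defined everywhere. A sequence of examples $(x,y)$, or a distribution $\nu$ over examples, is \emph{realizable} if a single concept in $\cH$ gives all of its examples their labels. We write $L_\nu(h)=\Pr_{(x,y)\sim\nu}[h(x)\ne y]$.

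\begin{defn}\textbf{(Representation dimension)}
A distribution $P$ over hypotheses is a \emph{$d$-prior} for $\cH$ if $P\{h:L_\nu(h)\le1/4\}\ge e^{-d}$ for every realizable $\nu$. The dimension $\RD(\cH)$ is the least integer $d\ge1$ for which a $d$-prior exists, and is infinite if there is none. The \emph{deterministic} representation dimension is the least integer $d\ge1$ for which some set of at most $e^d$ hypotheses contains, for every realizable $\nu$, a hypothesis with $L_\nu(h)\le1/4$.
\end{defn}

The definition in~\cite{BNS19} uses a random set of at most $e^d$ hypotheses that contains such an $h$ with probability at least $3/4$. The two versions differ by an additive constant: take a uniform member of the set in one direction, and $\lceil 2e^d\rceil$ draws from $P$ in the other. It is proved in~\cite{BNS19} that a total class is PAC learnable with pure differential privacy if and only if its dimension is finite, and that the sample complexity at constant parameters is $\Theta(\RD(\cH))$. In particular, the output of a private learner on any fixed input is a prior.

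The next lemma is a standard form of boosting; compare~\cite{BNS19,FX15}. For odd $r$, let $P_r$ be the law of the pointwise majority of $r$ independent draws from $P$. When a finite sequence of examples is fixed, we identify hypotheses that agree on it.

\begin{lem}\label{lem:amplify}
Let $P$ be a $d$-prior. For every realizable sequence $(x_t,y_t)_{t\le T}$ there is a distribution $Q^\star\le e^{rd}P_r$ such that $Q^\star\{h:h(x_t)\ne y_t\}\le e^{-r/8}$ for every $t$.
\end{lem}
\begin{proof}
The distributions $Q\le e^dP$ form a compact convex set. For any distribution $\nu$ on the sequence, this set contains $P$ conditioned on $L_\nu(h)\le1/4$. By the minimax theorem, it contains a single $Q$ that errs on each example with probability at most $1/4$. Let $Q^\star$ be the law of the majority of $r$ draws from $Q$, and apply Hoeffding's inequality.
\end{proof}

\subsection{Online learning with bounded memory}

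\begin{defn}\textbf{(Bounded-memory learner)}
A learner with $S$ bits consists of a random variable $\rho$, called the tape, and two functions $f,g$. Its state $s_t\in\{0,1\}^S$ starts at a fixed value. On the example $(x_t,y_t)$ it predicts $\hat y_t=f(\rho,t,s_t,x_t)$ and moves to the state $s_{t+1}=g(\rho,t,s_t,x_t,y_t)$.
\end{defn}

An \emph{oblivious} adversary fixes a realizable sequence in advance. An \emph{adaptive} adversary chooses $(x_t,y_t)$ as a function of its own coins and of $\hat y_1,\dots,\hat y_{t-1}$, subject to every prefix being realizable. It knows $f$ and $g$, but sees neither the tape nor the state. A learner has \emph{error rate} at most $\epsilon$ against a type of adversary if
\[
\limsup_{T\to\infty}\ \sup_{\text{adversary}}\ \frac1T\,\E\,\bigl|\{t\le T:\hat y_t\ne y_t\}\bigr|\le\epsilon .
\]
It suffices to make at most $\epsilon T$ expected mistakes for a single horizon $T$, because the learner can restart every $T$ rounds on an independent part of the tape.

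\subsection{Three standard facts}

\begin{enumerate}
\item[(F1)] (Gumbel-max.) If $w_i>0$ and the $G_i$ are independent standard Gumbel variables, then the index $i$ maximizes $\ln w_i+G_i$ with probability $w_i/\sum_jw_j$. Ties have probability zero.
\item[(F2)] (Azuma--Hoeffding.) Let $Y_1,\dots,Y_m\in[0,1]$ be adapted to a filtration. Their sum exceeds the sum of their conditional means by $\lambda m$ with probability at most $e^{-2\lambda^2m}$. The same holds for the lower tail.
\item[(F3)] (Hypercontractivity; the dual form of~\cite[Theorem 9.21]{OD14}.) Let $g$ be a real function on a Boolean cube with the uniform measure, and let $q\ge2$. The vector of degree-$j$ Fourier coefficients of $g$ has Euclidean norm at most $(q-1)^{j/2}\|g\|_{q/(q-1)}$.
\end{enumerate}

\section{The Learners and their Analysis}

This section proves Theorem~\ref{thm:main} in three steps. (i)~We settle the oblivious case. (ii)~We present the learner for adaptive adversaries and isolate the property of its voting rule that we need. (iii)~We bound its number of mistakes. Throughout, $d=\RD(\cH)$, and $P$ is a $d$-prior whenever $d$ is finite.

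\subsection{The oblivious setting}

\begin{lem}\label{lem:necessary}
If a learner with $S$ bits has error rate at most $1/10$ against oblivious adversaries, then $d\le S+1$.
\end{lem}
\begin{proof}
Choose $T$ so that the learner makes at most $T/8$ expected mistakes on every realizable sequence of length $T$. Run it on independent examples from a realizable $\nu$, and let $t$ be uniform in $[T]$. The hypothesis $f(\rho,t,s_t,\cdot)$ has expected loss at most $1/8$, so its loss is at most $1/4$ with probability at least $1/2$. An independent uniform $s\in\{0,1\}^S$ equals $s_t$ with probability $2^{-S}$. Hence $f(\rho,t,s,\cdot)$ has loss at most $1/4$ with probability at least $2^{-S-1}$, and its law does not depend on $\nu$.
\end{proof}

\begin{algorithm}
\caption{Learner for oblivious adversaries}\label{alg:oblivious}
\begin{algorithmic}
\State \textbf{Set:} $\gamma=\epsilon/3$, the least odd $r$ with $e^{-r/8}\le\gamma^2/2$, and $T=\lceil 2e^{rd}/\gamma\rceil$
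\State \textbf{Tape:} independent draws from $P_r$; adopt the first one as $h$
\For{$t=1$ to $T$}
\State Predict $h(x_t)$ and receive $y_t$
\If{$h$ erred in more than a $\gamma$ fraction of the rounds since its adoption}
\State Adopt the next draw as $h$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:oblivious}
Algorithm~\ref{alg:oblivious} uses $O(d\log(1/\epsilon))$ bits and makes at most $\epsilon T$ expected mistakes on every fixed realizable sequence.
\end{lem}
\begin{proof}
The state consists of a tape position and two counters, so it has $O(\log T)=O(d\log(1/\epsilon))$ bits.

Let $B(h)$ be the set of rounds $t$ such that $h$, if first used in round $t$, is dropped by round $T$. Each $t\in B(h)$ starts an interval in which $h$ errs in more than a $\gamma$ fraction of the rounds. Choosing such intervals greedily from the left covers $B(h)$ by disjoint ones. Thus $\gamma|B(h)|$ is at most the total number of errors of $h$. For the distribution $Q^\star$ of Lemma~\ref{lem:amplify} this gives $\E_{h\sim Q^\star}|B(h)|\le\gamma T/2$. So at most $\gamma T$ rounds $t$ satisfy $Q^\star\{h:t\in B(h)\}>1/2$.

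A fresh draw that is first used in any other round is never dropped with probability at least $e^{-rd}/2$, because $P_r\ge e^{-rd}Q^\star$. The expected number of hypotheses used is therefore at most $\gamma T+2e^{rd}\le2\gamma T$. A hypothesis used for $\ell$ rounds makes at most $\gamma\ell+1$ mistakes, and so the expected total is at most $3\gamma T$.
\end{proof}

\subsection{A learner for adaptive adversaries}

Fix $p=1/400$ and $c=p/20$. Choose an integer $m_0\ge100$, and then a number $C$, large enough that
\begin{equation}\label{eq:constants}
\sum_{m\ge m_0}e^{-m/20000}\le\frac p2,\qquad
e^{2m_0}\Bigl(\frac1{c\,(e^C-1)}+e^{-C}\Bigr)\le\frac p2 .
\end{equation}
All four are absolute constants. For a horizon $T$, put
\[
D=37d,\qquad L=8D,\qquad n=\bigl\lceil (2\ln T+C(L+1))/c\bigr\rceil .
\]

The learner holds $n$ \emph{particles}. A particle $a$ has a level in $\{0,\dots,L\}$, a hypothesis $h_a$, and a flag $v_a\in\{0,1\}$. The flag is drawn independently when the particle is created, and equals $1$ with probability $p$. A particle is a \emph{voter} if $v_a=1$ and is \emph{silent} otherwise. A particle created at level $0$ takes the next unused draw from $P_{37}$ on the tape. Hypotheses are stored as tape positions. A level is \emph{occupied} if it contains a particle.

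\begin{algorithm}
\caption{Learner for adaptive adversaries}\label{alg:adaptive}
\begin{algorithmic}
\State Create $n$ particles at level $0$
\For{$t=1$ to $T$}
\State Receive $x_t$; draw independent Gumbel variables $G_\bot,G_0,\dots,G_L$
\For{each occupied level $j$}
\State $N_j:=$ the number of particles at levels $\le j$
\State $U_j:=$ the sum of $v_ah_a(x_t)$ over these particles
\State $A_j:=cN_j-Cj+G_j$
\EndFor
\State $U_\bot:=0$,\quad $A_\bot:=\ln T+C+G_\bot$,\quad $R:=\max_{j\text{ occupied}}A_j$,\quad $\sigma:=0$
\For{each occupied level $j$, from the highest to the lowest}
\State Project $\sigma$ onto $I_j:=[\,U_j-(R-A_j),\ U_j+(R-A_j)\,]$
\EndFor
\State Predict $-1$ if $R>A_\bot$ and $\sigma<0$, and predict $+1$ otherwise
\State Receive $y_t$; let $J$ maximize $A_j-y_tU_j$ over the occupied levels and $\bot$
\If{$J\ne\bot$}\Comment{an \emph{alarm} at level $J$}
\State Pick particles $a,b$ of level $J$ uniformly and independently
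\State The \emph{winner} is $h_a$ if $h_a(x_t)=y_t$, and is $h_b$ otherwise
\State Delete all particles at levels $\le J$
\State If $J<L$, create a particle at level $J+1$ that holds the winner
\State Refill: create particles at level $0$ until there are $n$ in total
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The prediction is computed before $y_t$ is known, and it uses the voters of all levels. The next lemma shows that in hindsight it can be recomputed without the votes of the levels above the alarm.

\begin{lem}\label{lem:vote}
Consider a round in which $R>A_\bot$. If $J=\bot$, the prediction is correct. If $J\ne\bot$, let $j_0$ be the level with $A_{j_0}=R$, and let $k=\min(J,j_0)$. Then the final value of $\sigma$ is obtained by projecting $U_k+y_t(R-A_k)$ onto the intervals $I_i$ of the occupied levels $i<k$, in decreasing order.
\end{lem}
\begin{proof}
Negating $y_t$ and all the $U_j$ negates $\sigma$ and preserves $J$, so assume $y_t=1$. Let $b_j=R-(A_j-U_j)$ be the right endpoint of $I_j$, and let $b$ be the least of these endpoints. The interval $I_{j_0}$ is the single point $b_{j_0}$, so after level $j_0$ we have $\sigma=b_{j_0}\ge b$. Every later projection preserves $\sigma\ge b$, because all right endpoints are at least $b$.

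If $J=\bot$, then $A_j-U_j\le A_\bot<R$ for all $j$, and so $\sigma\ge b>0$. If $J\neq\bot$, then $b=b_J$. When $J<j_0$, the point that reaches $I_J$ is at least $b_J$ and is projected to $b_J$. When $J\ge j_0$, we have $k=j_0$. In both cases $\sigma=b_k$ after level $k$.
\end{proof}

\subsection{Bounding the number of alarms}

Let the \emph{record} at a given moment consist of the adversary's coins, together with the Gumbel variables, the flags and the voters' hypotheses generated so far. The record determines the examples, the predictions, the alarms, and which particles are at which level. It does not include the hypotheses of silent particles or the picks $a,b$.

Each particle $a$ is given a law $Q_a$, determined by the record just before its creation. At level $0$ we set $Q_a=P_{37}$. For a promoted particle, $Q_a$ is the law of the winner when the voters of the alarmed level hold their actual hypotheses and its silent particles $b$ hold independent draws from $Q_b$.

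Given the record, the hypotheses of the existing silent particles are independent, with laws $Q_a$. Indeed, this holds initially, and it is preserved by the vote and by the choice of $J$, which do not read these hypotheses. The winner of an alarm depends only on fresh picks and on particles that are then deleted. So it has the stated law and is independent of the remaining silent particles, and revealing it, if it becomes a voter, does not affect them. We may therefore generate the record \emph{lazily}: each new particle receives an independent flag and an independent draw $h_a\sim Q_a$, and the draw is used only if the particle is a voter.

\begin{defn}\textbf{(Sound and good alarms)}
Consider an alarm on the example $(x,y)$ at a level with $m$ particles, and let $q_a=Q_a\{h:h(x)\ne y\}$ for each of them. The alarm is \emph{sound} if $m\ge m_0$ and $\frac1m\sum_aq_a\ge1/5$. It is \emph{good} if it is sound and at least $0.99m$ of these particles are good and silent. A particle is \emph{good} if it has level $0$ or was created by the promotion in a good alarm. An alarm or a particle that is not good is \emph{bad}.
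\end{defn}

These properties are determined by the record. We first show that good alarms make progress, and then that bad alarms are rare.

\begin{lem}\label{lem:progress}
No alarm at level $L$ is good.
\end{lem}
\begin{proof}
Fix a complete run, and apply Lemma~\ref{lem:amplify} with $r=37$ to its sequence of examples. The resulting $Q^\star$ errs on each example with probability at most $0.01$, and $\KL(Q^\star\|P_{37})\le D$.

Consider a good alarm on $(x,y)$ at a level with $m$ particles. Let $\Gamma$ be the set of its good silent particles, let $\bar Q$ be the average of their laws, and let $Q'$ be the law of the winner. We count only two cases: the first pick is in $\Gamma$ and is correct, or the picks are distinct members of $\Gamma$ and the first errs. This gives
\begin{align*}
Q'(h)&\ge\frac1m\sum_{b\in\Gamma}Q_b(h)\Bigl(\mathbf 1[h(x)=y]+\frac1m\sum_{a\in\Gamma\setminus\{b\}}q_a\Bigr)\\
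&\ge0.99\,\bar Q(h)\bigl(\mathbf 1[h(x)=y]+0.18\bigr),
\end{align*}
where we used $0.2-0.01-1/m\ge0.18$. Since $\ln0.99+0.99\ln1.18+0.01\ln0.18>1/8$, convexity of the divergence yields
\[
\KL(Q^\star\|Q')\le\KL(Q^\star\|\bar Q)-\frac18\le\max_{b\in\Gamma}\KL(Q^\star\|Q_b)-\frac18 .
\]
By induction, a good alarm at level $j$ has $\KL(Q^\star\|Q')\le D-(j+1)/8$. For $j=L$ the right-hand side is negative, which is impossible.
\end{proof}

An \emph{era of level $j$} starts before the first particles are created, or just before the refill in an alarm at a level $\ge j$. It ends with the next alarm at a level $\ge j$, or with the game. The levels $0,\dots,j$ are empty when it starts.

\begin{lem}\label{lem:sound}
Given the record at the start of an era of level $j$, the probability that the era ends with an unsound alarm at level $j$ is at most $p/2$.
\end{lem}
\begin{proof}
Use the lazy process. From the start of the era until round $T$, define a \emph{shadow run} with the same randomness and the same adversary, and with two changes. First, $J$ is the maximizer over $\bot$ and the occupied levels \emph{below} $j$. Second, when $R>A_\bot$, the prediction is computed as in Lemma~\ref{lem:vote}: it is $y_t$ if $J=\bot$, and otherwise it is determined by the value of $\sigma$ described there.

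The quantities $A_i$ and $R$ depend only on the sizes of the levels and on the Gumbel variables. So the shadow run never reads a flag or a hypothesis at level $j$ or above. Given its history, the flags and hypotheses at level $j$ are therefore independent, with laws $\mathrm{Bernoulli}(p)$ and $Q_a$. By Lemma~\ref{lem:vote}, the two runs agree as long as the era lasts. In particular, they have the same particles and the same example in the round in which it ends.

From now on all quantities refer to the shadow run. In round $t$, let $m_t$ be the size of level $j$, and let $i_t$ be the highest occupied level below $j$, if there is one. Put
\[
X_t=\sum_{a\text{ at level }j}\bigl(c-y_tv_ah_a(x_t)\bigr).
\]
Call the round \emph{risky} if $m_t\ge1$ and an alarm at level $j$ would be unsound. This is determined by the shadow history up to the choice of $(x_t,y_t)$. Given that history, a risky round satisfies
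\begin{equation}\label{eq:mgf}
\E\,e^{X_t}\le e^{2m_0-cm_t}.
\end{equation}
For $m_t<m_0$ this follows from $X_t\le(1+c)m_t$. Otherwise the average of the $q_a$ is below $1/5$, and
\[
\E\,e^{-y_tv_ah_a(x_t)}=1+p\bigl(e^{-1}-1+(e-e^{-1})q_a\bigr).
\]
By independence and $1+u\le e^u$, we get $\E\,e^{X_t}\le e^{(c-0.16p)m_t}\le e^{-cm_t}$.

If the era ends with an unsound alarm at level $j$, then in some risky round the score $A_j-y_tU_j$ exceeds the scores of $\bot$ and of all lower occupied levels. Write $w_i=\exp(cN_i-Ci-y_tU_i)$ and $w_\bot=Te^C$. By (F1), over the Gumbel variables of round $t$ this has probability at most
\begin{equation}\label{eq:ratio}
\frac{w_j}{w_\bot+\sum_{i<j\text{ occupied}}w_i}.
\end{equation}
If no lower level is occupied, then \eqref{eq:ratio} is at most $e^{X_t-C}/T$. Otherwise it equals $e^{X_t-C(j-i_t)}\pi_t$, where $\pi_t$ is the conditional probability that the shadow run has an alarm at level $i_t$ in round $t$. Note that $\pi_t$ is determined by the shadow history. Summing over $t$ and using \eqref{eq:mgf}, the probability in question is at most
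\[
e^{2m_0}\Bigl(e^{-C}+\sum_{m\ge1}\sum_{i<j}e^{-cm-C(j-i)}\;\E\sum_t\pi_t\mathbf 1[(m_t,i_t)=(m,i)]\Bigr).
\]

The last expectation is the expected number of shadow alarms at level $i$ that occur while $(m_t,i_t)=(m,i)$. An alarm below $i_t$ leaves this pair unchanged. An alarm at $i_t$ increases $m_t$ if $i_t=j-1$, and otherwise it keeps $m_t$ and increases $i_t$. So the pair never returns to $(m,i)$ after such an alarm, and the expectation is at most $1$. Summing the geometric series and applying \eqref{eq:constants} finishes the proof.
\end{proof}

There may be exponentially many eras, so some unsound alarms will occur. Their effect does not accumulate, because a good alarm tolerates a small fraction of bad particles.

\begin{lem}\label{lem:good}
Given the record at the start of an era of level $j$, the probability that the era ends with a bad alarm at level $j$ is at most $p$.
\end{lem}
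\begin{proof}
We use induction on $j$. Let $Y_i$ indicate that an $i$-th particle is created at level $j$ during the era, and that it is bad or is a voter. For $j=0$, its conditional mean given $Y_1,\dots,Y_{i-1}$ is at most $p$. For $j\ge1$, the era is divided into consecutive eras of level $j-1$, and the $i$-th particle is created when the $i$-th of them ends with an alarm at level $j-1$. By the induction hypothesis, the conditional mean of $Y_i$ is at most $2p=0.005$.

By (F2), $\Pr[Y_1+\dots+Y_m>0.01m]\le e^{-m/20000}$. By \eqref{eq:constants}, the probability that this happens for some $m\ge m_0$ is at most $p/2$. Outside this event, a sound alarm at level $j$ that ends the era is good. Lemma~\ref{lem:sound} accounts for the other $p/2$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:main})}
The lower bounds follow from Lemma~\ref{lem:necessary}, and the oblivious upper bound follows from Lemma~\ref{lem:oblivious}.

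Algorithm~\ref{alg:adaptive} reads at most $n(T+1)$ hypotheses from the tape. Its state therefore fits in $O(n\log(nT))=O((d+\log T)^2)$ bits.

By Lemma~\ref{lem:vote}, it errs only in rounds that have an alarm or have $R\le A_\bot$. The highest occupied level has $N_j=n$, so (F1) gives $\Pr[R\le A_\bot]\le Te^{C+CL-cn}\le1/T$ in each round.

It remains to count alarms. Let $n_j$ be the size of level $j$. An alarm below level $L$ increases the vector $(n_L,\dots,n_0)$ lexicographically, and the entries of this vector sum to $n$. So an era of level $L$ contains at most $\binom{n+L}{L}$ alarms. By Lemmas~\ref{lem:progress} and~\ref{lem:good}, such an era is followed by another with conditional probability at most $p$. The expected number of mistakes is thus at most
\[
1+2\binom{n+L}{L}\le\Bigl(C'\Bigl(1+\frac{\ln T}{L}\Bigr)\Bigr)^L=\Bigl(2+\frac{\ln T}{d}\Bigr)^{O(d)}
\]
for an absolute constant $C'$. Since $1+u\le2e^{u/2}$, this is at most $(2C')^L\sqrt T$. Taking $T=\lceil(2C')^{2L}/\epsilon^2\rceil$ gives error rate $\epsilon$ with $O((d+\log(1/\epsilon))^2)$ bits.
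\end{proof}

\paragraph{Strict learners.}
Let $d_0$ be the deterministic representation dimension. The uniform distribution on a set that attains it is a $d_0$-prior. A draw from $P_r$ can then be made with fresh coins and stored in $O(rd_0)$ bits, and the round number modulo $T$ can be kept in the state. This gives both upper bounds with $d_0$ in place of $d$. Conversely, each state of a strict learner defines a randomized prediction rule. As in Lemma~\ref{lem:necessary}, for every realizable $\nu$ one of these $2^S$ rules has expected loss at most $1/8$. Replacing each rule by its more likely prediction at most doubles its loss, and so $d_0\le S+1$.

\section{A Quadratic Lower Bound}

We now prove Theorem~\ref{thm:lower}. Let $\kappa$ be a large absolute integer constant, and let $k$ be the largest multiple of $4$ with $k2^{\kappa k}\le N$. We may assume that $k\ge8$. Arrange $k2^{\kappa k}$ of the features in $k$ blocks of size $M=2^{\kappa k}$, and fix the other features to $1$. Write $x(i,v)$ for feature $v$ of block $i$.

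For $a\in[M]^k$ and $B\subseteq[k]$, let $\nu_{a,B}$ be the uniform distribution on the examples $(x,y)$ that satisfy $x(i,a_i)=y$ for all $i\in B$. A \emph{type} is a set $B$ of size $3k/4$. Examples of every type have margin at least $1/2$ for the weight vector that is uniform on the $k$ features $(i,a_i)$.

\paragraph{The adversary.}
The adversary draws $a$ uniformly, once. It divides time into windows of $10\cdot2^k$ phases, each of $\ell=400k$ rounds. Let $W$ be the length of a window. At the start of a window, the adversary sets $B$ to the first type in a fixed cyclic order. In every round it draws a fresh example from $\nu_{a,B}$. After a phase with fewer than $0.4\ell$ mistakes, it moves to the next type.

\paragraph{Detected blocks.}
Fix a learner with $S\le k^2$ bits, a value of its tape, and a window. The \emph{outcome} of round $t$ of the window consists of the next state and the bit that says whether the learner erred. It is a function $F_t(x,y)$ of the example, with at most $2^{S+1}$ values. Both $F_t$ and the current type $B_t$ are determined by the state at the start of the window and the earlier outcomes.

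Put $z(i,v)=y\,x(i,v)$ and $\chi_{I,a}=\prod_{i\in I}z(i,a_i)$. Let $\tau=2^{-k}/(100W)$. A nonempty set $I\subseteq[k]$ is \emph{heavy} for $(F_t,a)$ if
\[
\sum_{o}\bigl|\E\bigl[\mathbf 1[F_t=o]\,\chi_{I,a}\bigr]\bigr|>\tau ,
\]
where the sum is over outcomes and the expectation is over a uniform example. Let $K_t$ be the union of all sets that were heavy in rounds $1,\dots,t$. We call its elements the \emph{detected} blocks.

The density of $\nu_{a,B}$ with respect to the uniform distribution is $\sum_{I\subseteq B}\chi_{I,a}$, and every heavy set is contained in $K_t$. Hence, for every $B$,
\begin{equation}\label{eq:tv}
\bigl\|F_t(\nu_{a,B})-F_t(\nu_{a,B\cap K_t})\bigr\|_1\le2^k\tau=\frac1{100W},
\end{equation}
where $F_t(\nu)$ denotes the law of the outcome under $\nu$.

\begin{lem}\label{lem:detect}
If $\kappa$ is large enough, then $\Pr[\,|K_W|>k/4\,]\le0.02$. This holds however the state at the start of the window depends on $a$.
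\end{lem}

The proof is a counting argument, which we give in Appendix~\ref{sec:appendix}.

\begin{proof}\textbf{(of Theorem~\ref{thm:lower})}
If $\nu$ is realized by $w$, then a feature drawn from $w$ has expected loss at most $1/4$, and so some feature has loss at most $1/4$. Thus both versions of the dimension are at most $\lceil\ln N\rceil$. The single features shatter a set of $u=\lfloor\log_2N\rfloor$ points. A fixed hypothesis agrees with $3/4$ of a random labeling of these points with probability at most $e^{-u/8}$, so $\RD(\cW_N)\ge u/8$.

Now consider one window. Under $\nu_{a,\emptyset}$ the label is independent of $x$. So by \eqref{eq:tv}, in a round with $B_t\cap K_t=\emptyset$ the learner errs with probability at least $0.45$, given $a$ and the past. By (F2), with probability at least $1-10\cdot2^ke^{-2k}\ge0.99$, the number of mistakes in every phase is at least the sum of its conditional means minus $0.05\ell$.

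Suppose that this event holds and that $|K_W|\le k/4$. By Lemma~\ref{lem:detect}, this has probability at least $0.97$. Some type is then disjoint from $K_W$, and every phase played with this type has at least $0.4\ell$ mistakes. The adversary never moves past this type, so it moves fewer than $2^k$ times. Hence at least $9/10$ of the phases have $0.4\ell$ or more mistakes.

The expected fraction of mistakes in every window is therefore at least $0.97\cdot0.36>1/3$. This holds for every value of the tape, and so $\Ma_{1/3}(\cW_N)>k^2=\Omega(\log^2N)$. The remaining claims follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

The memory needed for realizable online learning is determined by the representation dimension, up to a constant factor against oblivious adversaries and up to a square against adaptive ones. Two questions remain open.
\begin{itemize}
\item Our quadratic lower bound uses a margin, and hence a partial class. Is there a \emph{total} class for which adaptive adversaries force $\omega(d)$ bits?
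\item Against adaptive adversaries, some classes need $\Theta(d)$ bits and others need $\Theta(d^2)$. Is there a dimension that determines the memory of every class up to a constant factor?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABLMM22} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 69(4), 2022.

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{BNS19} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{BJWY22} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. \emph{Journal of the ACM}, 69(2), 2022.

\bibitem{BLM20} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

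\bibitem{FX15} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44(6), 2015.

\bibitem{GHM19} A.~Gonen, E.~Hazan, and S.~Moran. Private learning implies online learning: An efficient reduction. In \emph{NeurIPS}, 2019.

\bibitem{GLM20} A.~Gonen, S.~Lovett, and M.~Moshkovitz. Towards a combinatorial characterization of bounded-memory learning. In \emph{NeurIPS}, 2020.

\bibitem{HKMMS20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{KMNS21} H.~Kaplan, Y.~Mansour, K.~Nissim, and U.~Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. In \emph{CRYPTO}, 2021.

\bibitem{LWY24} B.~Li, W.~Wang, and P.~Ye. The limits of differential privacy in online learning. In \emph{NeurIPS}, 2024.

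\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023.

\bibitem{PZ23} B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023.

\bibitem{Raz16} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}, 2016.

\bibitem{Sha14} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NeurIPS}, 2014.

\bibitem{SWXZ22} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022.

\bibitem{SVW16} J.~Steinhardt, G.~Valiant, and S.~Wager. Memory, communication, and statistical queries. In \emph{COLT}, 2016.

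\bibitem{WZZ23} D.~P. Woodruff, F.~Zhang, and S.~Zhou. On robust streaming for learning with experts: Algorithms and lower bounds. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:detect}}\label{sec:appendix}

\paragraph{Few assignments are heavy.}
Fix a function $F$ with at most $2^{S+1}$ values and a set $I\subseteq[k]$. Fix also the values $a_i$ on all but $j\ge1$ of the blocks in $I$. We claim that at most
\begin{equation}\label{eq:list}
4(S+1)^j/\tau^2
\end{equation}
assignments to the remaining $j$ blocks make $I$ heavy.

Under the uniform distribution, $y$ and the $z(i,v)$ are independent uniform signs. Let $g_o$ be the product of $\mathbf 1[F=o]$ with the factors of $\chi_{I,a}$ that are fixed, and let $\mu_o=\Pr[F=o]$. As the assignment varies, the numbers $\E[\mathbf 1[F=o]\chi_{I,a}]$ are Fourier coefficients of $g_o$ at distinct characters of degree $j$. By (F3) with $q=S+2$, their Euclidean norm is at most $(S+1)^{j/2}\mu_o^{1-1/q}$. By concavity, $\sum_o\mu_o^{1-1/q}\le2^{(S+1)/q}\le2$. The triangle inequality now shows that the vector of sums $\sum_o|\E[\mathbf 1[F=o]\chi_{I,a}]|$, indexed by assignments, has norm at most $2(S+1)^{j/2}$. This implies \eqref{eq:list}.

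\paragraph{A simulated window.}
For a given $a$ and a given initial state $s$, define a simulated window in which the outcome of round $t$ is drawn from $F_t(\nu_{a,B_t\cap K_t})$ rather than from $F_t(\nu_{a,B_t})$. Here $F_t$, $B_t$ and $K_t$ are the same functions of $a$, $s$ and the earlier outcomes as in the real window. By \eqref{eq:tv}, for every $(a,s)$ the real and simulated sequences of outcomes are within total variation distance $0.01$.

Generate the simulated outcomes by inverse transform sampling from independent uniform numbers $\omega_1,\dots,\omega_W$. Fix these numbers, and call $a$ \emph{exposed} if the simulation has $|K_W|>k/4$ for at least one initial state $s$. It suffices to show that at most a $0.01$ fraction of all $a$ are exposed.

\paragraph{Counting exposed vectors.}
We encode an exposed $a$ as follows. First write down a state $s$ that exposes it. Then follow the simulation, keeping the set $K$ of blocks whose values have already been encoded. In round $t$, go through the heavy sets in a fixed order. For each heavy $I\not\subseteq K$, write down $t$, $I$, and the rank of $(a_i)_{i\in I\setminus K}$ among the assignments that make $I$ heavy given $(a_i)_{i\in I\cap K}$. Then add $I$ to $K$. After round $W$, write down the values of the blocks outside $K=K_W$.

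This description determines $a$. A decoder who knows the earlier outcomes knows $F_t$ and $B_t$. It can then process the entries of round $t$, after which it knows $K_t$ and the values of $a$ on $K_t$. Together with $\omega_t$, these determine the next simulated outcome.

There are at most $k$ entries, and their sets $I\setminus K$ are disjoint. By \eqref{eq:list}, the number of descriptions is at most
\[
2^S\cdot(W2^k+1)^k\cdot(4/\tau^2)^k(S+1)^k\cdot M^{3k/4}.
\]
We have $S\le k^2$, $W=2^{O(k)}$ and $1/\tau=2^{O(k)}$, with constants that do not depend on $\kappa$. Dividing by $M^k$, the fraction of exposed vectors is at most $2^{O(k^2)-\kappa k^2/4}$. This is below $0.01$ when $\kappa$ is large enough. \qed

\end{document}
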